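# On the Complexity of ATL and ATL\* Module Checking for Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Module checking* asks whether an open system meets its specification however the environment restricts its own moves. For systems without randomness, Bozzelli and Murano proved the problem EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\*. We consider finite multi-agent systems that also have chance states, and specifications in which a coalition may enforce a goal surely, possibly, almost surely, or with positive probability. Information is perfect and strategies are deterministic; on turn-based systems, randomized strategies give the same logics. Such a specification may fail only in environments with infinite memory, so its counterexamples need not form a regular tree language.

We prove that module checking is nevertheless decidable, with unchanged complexity, and that the answer does not depend on the values of the nonzero probabilities. We also settle satisfiability of the two logics over countable turn-based stochastic games with finitely many choices per decision state: it is EXPTIME-complete and 3EXPTIME-complete, respectively. Finally, module checking of a fixed formula is in coNP. When the actions are part of the input, it is coNP-hard for some ATL formula, even without chance states.

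## 1 Introduction

*Model checking* evaluates a temporal formula on the computation tree of a system. An open system has many such trees, because its environment may disable some of its own moves in a way that depends on the history. *Module checking* [24] requires the formula to hold in all of them. Jamroga and Murano [21] extended this problem to multi-agent systems and to the logics ATL and ATL\* [1]. Bozzelli and Murano [6] determined its complexity: it is EXPTIME-complete for ATL and 3EXPTIME-complete for ATL\*. Their algorithm builds a tree automaton for the counterexamples and tests it for emptiness.

Many open systems toss coins or use unreliable components, and their guarantees hold only with probability one. Probabilistic versions of ATL and ATL\* express such guarantees [15, 16], and model checking them on finite games is well studied. Module checking is a different matter. Each environment turns the finite system into an *infinite* stochastic game, and the formula has to hold in all these games.

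The automata-theoretic method does not carry over. Some specifications hold in every finite-memory environment and fail in another one (Example 1), so no ordinary tree automaton recognizes their counterexamples. Alternating automata with probabilistic acceptance do not help either, since their emptiness problem is undecidable [2].

In this paper, we solve the problem for the qualitative logics, which we call qPATL and qPATL\*. They allow arbitrary nesting and negation of strategic quantifiers in four modes: on all plays, on some play, with probability one, and with positive probability. As in [6], information is perfect and strategies are deterministic with perfect recall. Our results are the following.

- Module checking of finite stochastic concurrent game structures is EXPTIME-complete for qPATL and 3EXPTIME-complete for qPATL\*. Only the supports of the distributions matter.
- Satisfiability over countable turn-based stochastic games, with finitely many choices per decision state and arbitrary probabilities, has the same two complexities. The 3EXPTIME lower bound already holds for ATL\*, whose satisfiability over concurrent games is in 2EXPTIME [28].
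- For a fixed formula, module checking is in coNP, and in PTIME if the branching degree is bounded. Without such a bound it can be coNP-hard for plain ATL. So, unless P = NP, the polynomial bound for fixed formulas stated in [6] does not hold when the actions are part of the input.

The upper bounds come from a finite game in which one player builds a counterexample and the other follows a branch of it. The second player also resolves the coin tosses. He must either resolve them fairly or keep *waiving* the probabilistic claims made so far. The proof has two main ingredients. The first is a normal form for winning with positive probability in an infinite game, in which the chance of needing a waiver is as small as we like. The second is that all path formulas are tracked by deterministic automata. Every choice of an agent is then a direction in the tree, which the builder sees. Determinization is also the source of the third exponential in [6].

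**Related work.** Module checking for ATL and ATL\* was extended to pushdown systems in [7]. The closest probabilistic results concern logics without strategic quantifiers. Brázdil et al. studied controller synthesis for Markov decision processes with qualitative branching-time objectives [8, 10], and satisfiability of qualitative PCTL [9]. Fournier and Gimbert [20] decided satisfiability for CTL\* with qualitative probabilistic operators, building on the zero and nonzero automata of [4, 5]. With arbitrary probability thresholds, both synthesis [8] and satisfiability [17] are undecidable. Satisfiability is decidable for an alternating-time μ-calculus whose probabilistic modalities look one step ahead [29]. We know of no earlier decision procedure for module checking or satisfiability of the qualitative fragments of probabilistic ATL and ATL\*.

We borrow several ideas. The four modes are those of [12]. Lemma 1 adapts Martin's auxiliary game [26]; qualitative determinacy of countable turn-based games is proved in [22]. Our jump game is modelled on the jumping game of [5]. Waiting longer and longer before giving up on a coin is a known way to combine sure and almost-sure goals [3].

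## 2 Preliminaries

Let $AP$ and $Ag$ be finite nonempty sets of propositions and agents, and let $Ac$ be a set of actions. For $A\subseteq Ag$, an *$A$-decision* is an element of $Ac^A$. It is *full* if $A=Ag$. A sequence of priorities from a finite set satisfies the *parity condition* if the highest priority that occurs infinitely often is even. We use the following known facts.

- **(F1)** Parity games on arbitrary graphs are positionally determined. On a finite graph, a player who wins a Rabin objective can win it with a positional strategy [18, 31].
- **(F2)** In finite turn-based stochastic parity games, both players have optimal strategies that are deterministic and positional [14]. For a game of size $M$ with $d$ priorities, the almost-sure winning region is computable in time $M^{O(d)}$ [13].
- **(F3)** A nondeterministic Büchi automaton with $n$ states can be turned into a deterministic parity automaton (DPA) with $2^{O(n\log n)}$ states and $O(n)$ priorities [27]. Hence an LTL formula of length $n$ has a DPA with $2^{2^{O(n)}}$ states [30].

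### 2.1 Stochastic Concurrent Game Structures

**Definition 1 (SCGS).** A *stochastic concurrent game structure* is a tuple $\mathcal G=\langle S,s_0,Lab,\tau,P\rangle$. The countable set $S$ is partitioned into *decision states* and *chance states*, $s_0\in S$ is initial, and $Lab:S\to2^{AP}$. At a decision state $s$, $\tau(s,\cdot)$ is a partial map from full decisions to $S$ with finite nonempty domain. At a chance state $s$, $P(s,\cdot)$ is a probability distribution on $S$ whose support has at least two elements.

The *successors* of $s$ are the states in the range of $\tau(s,\cdot)$ or in the support of $P(s,\cdot)$. An $A$-decision $d$ is *available* at $s$ if it extends to a full decision in the domain of $\tau(s,\cdot)$. The set of successors produced by these extensions is $out(s,d)$. A decision state is *controlled* by an agent if the remaining agents have exactly one available decision. $\mathcal G$ is *turn-based* if every decision state is controlled by some agent. Finite structures are given by explicit tables. Without chance states, we obtain the CGS of [6].

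A *play* is an infinite path, and a *track* is a nonempty finite path. A *strategy* for $A$ assigns an available $A$-decision to each track that ends in a decision state. A *scheduler* assigns a successor to each such track. It *follows* the strategy if it always picks a state in $out(s,d)$, where $s$ is the last state and $d$ is the decision of the strategy.

A state $s$ and a scheduler $r$ determine a set of plays and a probability measure $\Pr_{s,r}$ on it. A Borel set $W$ of plays *holds under $r$ in mode*

- $\mathsf{all}$, if it contains all these plays;
- $\mathsf{some}$, if it contains one of them;
- ${=}1$, if $\Pr_{s,r}(W)=1$;
- ${>}0$, if $\Pr_{s,r}(W)>0$.

The *dual* $\bar m$ of a mode $m$ is obtained by exchanging $\mathsf{all}$ with $\mathsf{some}$, and ${=}1$ with ${>}0$.

A *game tree* is an SCGS whose graph is a tree rooted at the initial state. The *unwinding* of $\mathcal G$ is the game tree whose nodes are the tracks from $s_0$. We write $lst(\nu)$ for the last state of such a node.

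### 2.2 The Logics qPATL\* and qPATL

The formulas of qPATL\* are given by

$$\varphi::=\mathtt{true}\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\langle\!\langle A\rangle\!\rangle^m\varphi,$$

where $p\in AP$, $A\subseteq Ag$, and $m$ is a mode. Boolean and temporal operators, including the derived $\mathsf F$ and $\mathsf G$, are read on plays as in LTL. The *basic formula* $\langle\!\langle A\rangle\!\rangle^m\psi$ holds at a state $s$, and on the plays from $s$, if $A$ has a strategy such that the set of plays from $s$ satisfying $\psi$ holds in mode $m$ under every scheduler that follows it.

A *state formula* is a Boolean combination of propositions and basic formulas. A structure satisfies it if its initial state does. In the fragment qPATL, each quantifier governs a single, possibly negated, temporal operator applied to state formulas.

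ATL\* and ATL are the fragments with mode $\mathsf{all}$, and we omit this superscript. The usual path quantifiers are $\mathsf A\psi=\langle\!\langle\emptyset\rangle\!\rangle\psi$ and $\mathsf E\psi=\neg\mathsf A\neg\psi$.

### 2.3 qPATL\* and qPATL Module Checking

**Definition 2 (Open SCGS).** An SCGS is *open* if it has an agent $env$ such that each decision state either is controlled by $env$ (an *environment state*) or has exactly one action available to $env$.

A *strategy tree* of an open SCGS is obtained by pruning its unwinding. A node that ends in an environment state keeps a nonempty subset of its children, and the decisions leading to the other children become undefined. Every other node keeps all its children. We write $\mathcal G\models^r\varphi$ if all strategy trees satisfy $\varphi$. *Module checking* is the problem of deciding this for a finite open SCGS and a state formula.

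**Example 1.** This example adapts a known one for qualitative PCTL [8, 9]. An environment state $e$ leads to a sink labelled $stop$ and to a fair coin, both of whose outcomes return to $e$. Let

$$\Phi=\mathsf{AG}\,\mathsf{EF}\,stop\ \wedge\ \langle\!\langle\emptyset\rangle\!\rangle^{>0}\,\mathsf G\,\neg stop.$$

Split the tosses into batches of lengths $1,2,3,\dots$. Let the environment enable only the sink after a batch of all tails, and only the coin at all other times. The sink is always reachable, and it is avoided with probability $\prod_{j\geq1}(1-2^{-j})>0$. So $\mathcal G\not\models^r\neg\Phi$.

No finite SCGS satisfies $\Phi$, because a scheduler that follows shortest paths would reach $stop$ almost surely. Hence $\neg\Phi$ holds in every finite-memory environment. Its counterexamples form a nonempty set without a regular tree, and such a set is not a regular tree language.

## 3 Decision procedures

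In this section, we decide whether some strategy tree satisfies a state formula $\Phi$. Module checking of $\varphi$ is the complement of the case $\Phi=\neg\varphi$.

Let $B$ be the set of basic subformulas of $\Phi$, which we may assume nonempty. For each $\langle\!\langle A\rangle\!\rangle^m\psi\in B$, read $\psi$ as an LTL formula over $AP\cup B$, and fix DPAs for $\psi$ and $\neg\psi$. Let $k\ge|\Phi|$ bound the total number of their states. By (F3), $k$ is at most doubly exponential in $|\Phi|$. For qPATL each automaton has a constant number of states, so $k=O(|\Phi|)$.

**Theorem 1.** *Let $\mathcal G$ be a finite open SCGS in which every state has at most $b$ successors. Given $\Phi$ and these automata, one can decide in time $(2^b|\mathcal G|)^{\mathrm{poly}(k)}$ whether some strategy tree of $\mathcal G$ satisfies $\Phi$. The answer depends on the distributions of $\mathcal G$ only through their supports.*

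Subsection 3.1 puts winning strategies in a normal form. Subsection 3.2 defines the finite games, and Subsection 3.3 proves them correct. Subsection 3.4 derives the theorem and its consequences.

### 3.1 From strategies to plans

Fix any game tree. For a coalition $A$ and a decision node $\mu$, define two families of sets of children:

- $\mathcal F_A(\mu)$ consists of the sets that contain $out(\mu,d)$ for some available $A$-decision $d$;
- $\mathcal F_{\bar A}(\mu)$ consists of the sets that meet $out(\mu,d)$ for every available $A$-decision $d$.

The symbol $\bar A$ stands for the opposition to $A$. It moves after seeing the decision of $A$, like the counter strategies of [6]. We call $A$ and $\bar A$ opposite *sides*, and write $\bar a$ for the side opposite to $a$. For either side $a$,

$$U\in\mathcal F_{\bar a}(\mu)\iff U\text{ meets every member of }\mathcal F_a(\mu).\tag{1}$$

For $a=A$ this is immediate. For $a=\bar A$, note that $U$ contains no set $out(\mu,d)$ exactly when its complement belongs to $\mathcal F_{\bar A}(\mu)$.

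A *policy* of side $a$ selects a member of $\mathcal F_a(\mu)$ at each decision node $\mu$. A scheduler follows the policy if it picks children in the selected sets. An *objective* at a node $\nu$ is a set $W$ of plays from $\nu$ defined by a parity condition on the nodes. A play from a descendant of $\nu$ is judged by the same condition.

Side $a$ *wins $W$ in mode $m$* if it has a policy such that $W$ holds in mode $m$ under all schedulers that follow it. For $a=A$, this is the meaning of $\langle\!\langle A\rangle\!\rangle^m$.

**Definition 3 (Plans).** Let $V$ be a subtree rooted at $\nu$ in which the children of every decision node $\mu$ form a member of $\mathcal F_a(\mu)$. Some chance nodes of $V$ are marked as *steered*, and these have exactly one child in $V$. A *failure* is a node outside $V$ whose parent is an unsteered chance node of $V$. Then $V$ is a *plan* of $a$ for $W$ in mode

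- $\mathsf{all}$, if there are no steered nodes and no failures, and all infinite branches of $V$ are in $W$;
- $\mathsf{some}$, if all chance nodes of $V$ are steered, and all infinite branches of $V$ are in $W$;
- ${=}1$, if there are no steered nodes and no failures, and from every node of $V$, under every scheduler, the plays that stay in $V$ and violate $W$ have probability zero;
- ${>}0$ with *risk* $\varepsilon<1$, if the following two conditions hold:
  - every infinite branch of $V$ is in $W$ and has finitely many steered nodes;
  - from $\nu$, and from the child in $V$ of any steered node, every scheduler has probability at most $\varepsilon$ of reaching a failure before meeting a steered node.

**Lemma 1.** *Let $0<\varepsilon<1$. For every side $a$, mode $m$ and objective $W$ at $\nu$, exactly one of the following holds: $a$ wins $W$ in mode $m$, or $\bar a$ wins the complement of $W$ in mode $\bar m$. The winner has a plan for its objective and mode, with risk $\varepsilon$ if that mode is ${>}0$.*

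*Proof.* By (1), any two policies of opposite sides are followed by a common scheduler. So the two cases exclude each other.

A plan defines a policy on $V$, which we extend arbitrarily. This policy is winning. For the first three modes this is clear. For mode ${>}0$, take a scheduler that follows it, and consider the nodes of $V$ reachable under this scheduler. One of them, either $\nu$ or the child of a steered node, has no reachable steered node at or below it. Otherwise some branch of $V$ would have infinitely many steered nodes. That node is reached with positive probability. From it, the play stays in $V$, and so lies in $W$, with probability at least $1-\varepsilon$.

It remains to show that one of the sides has a plan. By symmetry, assume $m\in\{\mathsf{some},{>}0\}$.

*Mode $\mathsf{some}$.* Consider the following parity game with objective $W$ for Player I. At a decision node $\mu$, Player I picks $U\in\mathcal F_a(\mu)$ and Player II picks an element of $U$. At a chance node, Player I picks a child. If I wins, the outcomes of a winning strategy form a plan in mode $\mathsf{some}$. If II wins, fix a positional winning strategy. Its answers at $\mu$ form a member of $\mathcal F_{\bar a}(\mu)$, by (1). Its outcomes therefore form a plan of $\bar a$ in mode $\mathsf{all}$.

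*Mode ${>}0$.* We use a game on pairs $(\mu,x)$ with $x\in[0,1)$, starting at $(\nu,\varepsilon)$. Decision nodes are treated as before and leave $x$ unchanged. At a chance node, Player I has two options.

- He may *steer* to a child $c$. The next position is $(c,\varepsilon)$.
- He may *announce* a function $h$ from the children to $[0,1]$ with $\sum_cP(\mu,c)h(c)\le x$. Player II picks a child $c$ with $h(c)<1$, which exists because $x<1$. The next position is $(c,h(c))$.

Player I wins if the play is in $W$ and he steers finitely often. This is a parity condition, so (F1) applies.

Suppose that I wins. Let $V$ be the set of nodes reached under a winning strategy. Each of them carries a unique number $x$, and the failures are the children with announced value $1$. Give value $1$ to the failures and $0$ to the other nodes at which a play leaves $V$. Stopped on leaving $V$ or on meeting a steered node, these values form a nonnegative supermartingale under every scheduler. It starts at $\varepsilon$ at $\nu$ and after each steered node. So $V$ is a plan with risk $\varepsilon$.

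Suppose that II wins, and let $g$ be a positional strategy that wins on his whole winning region. From any position $(\mu,\varepsilon)$ in that region we define an *attempt*. It is a subtree whose nodes carry numbers, and whose branches are plays consistent with $g$ in which I never steers.

At a decision node, keep all answers of $g$. They form a member of $\mathcal F_{\bar a}$. Now let $\mu'$ be a chance node with number $x$, at distance $j$ from the start of the attempt. For each child $c$, let $y(c)$ be the supremum of $h(c)$ over all legal announcements $h$ that $g$ answers with $c$, where $\sup\emptyset=0$. Then

$$\sum_cP(\mu',c)\,y(c)\ge x.\tag{2}$$

Indeed, if the sum were $x-\eta$ with $\eta>0$, then $h=\min(1,y+\eta)$ would be legal. The answer $c$ of $g$ has $h(c)<1$, so $h(c)>y(c)$, a contradiction.

If $y(c)>0$, continue the attempt at $c$ with a number $h(c)\ge y(c)-\varepsilon2^{-j-2}$, for some announcement $h$ that $g$ answers with $c$. If $y(c)=0$, the attempt *breaks* at $c$.

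Fix any scheduler. Let $X_j$ be the number after $j$ steps of the attempt, with $X_j=0$ after a break and $X_j=1$ after the scheduler has left the attempt. By (2), $\mathbb E[X_{j+1}]\ge\mathbb E[X_j]-\varepsilon2^{-j-2}$. Hence $\mathbb E[X_j]\ge\varepsilon/2$ for all $j$, and the attempt breaks with probability at most $1-\varepsilon/2$.

If an attempt breaks at $c$, then II wins from $(c,\varepsilon)$, since I could have steered there. So a new attempt can start at $c$. Let $V$ be the union of all attempts obtained in this way from $\nu$. It has no steered nodes and no failures. From any of its nodes, infinitely many breaks occur with probability zero. A branch with finitely many breaks is eventually consistent with $g$ and free of steering, so it is outside $W$. Thus $V$ is a plan of $\bar a$ in mode ${=}1$. ∎

**Remark 1.** In a turn-based structure, a policy of $\bar A$ yields a deterministic strategy of $Ag\setminus A$. A randomized strategy is a mixture of deterministic ones, so a deterministic strategy that wins against all deterministic opponents also wins against randomized ones. By Lemma 1, one of the two sides has such a strategy. Allowing randomized strategies therefore does not change the logics on turn-based structures.

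### 3.2 From qPATL\* to finite games

Fix a finite open SCGS $\mathcal G$. Let $p$ be its least nonzero transition probability, or $1/2$ if it has no chance states.

Each formula $\theta=\langle\!\langle A\rangle\!\rangle^m\psi$ in $B$ gives rise to two *claims*. The positive claim says that $A$ wins $\psi$ in mode $m$. The negative claim says that $\bar A$ wins $\neg\psi$ in mode $\bar m$. A set $\beta\subseteq B$ *makes* the positive claims of its members and the negative claims of the other formulas in $B$.

Let $Q$ be the disjoint union of the state sets of the DPAs of the claims, and let $\delta$ be their joint transition function. Each $q\in Q$ inherits the side and the mode of its claim. We assume that the initial state of every automaton has no incoming transitions.

**The arena.** The players are called Builder and Pathfinder. A *position* is a triple $(s,H,z)$, where $s\in S$, $H\subseteq Q$, and $z$ is a state of a monitor defined below. The initial position is $u_0=(s_0,\emptyset,z_0)$, where $z_0$ is the initial state of the monitor. A *step* from $(s,H,z)$ goes as follows.

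1. Builder picks $\beta\subseteq B$ and a set $N$ of enabled successors. At an environment state, $N$ is any nonempty set of successors. Elsewhere it is the set of all successors. At $u_0$, the set $Lab(s_0)\cup\beta$ must satisfy $\Phi$ as a propositional formula.
2. The *active* states are those in $H$ and the initial states of the claims made by $\beta$. Builder gives each active $q$ a *route* $\iota(q)\subseteq N$.
   - At a decision state, the route must belong to the family $\mathcal F_a$ of the side $a$ of $q$, computed after pruning to $N$.
   - At a chance state, the route is $N$ or a singleton. In the second case $q$ is *steered*. Steering is compulsory in mode $\mathsf{some}$, optional in mode ${>}0$, and forbidden in the other modes.
3. Pathfinder picks $t\in N$. At a chance state, he also decides whether the step is *waived*.
4. An active $q$ *survives* if $t\in\iota(q)$, with one exception: a waiver removes the unsteered states of mode ${>}0$. A survivor *continues* as $\delta(q,Lab(s)\cup\beta)$. The next position is $(t,H',z')$, where $H'$ is the set of continuations and $z'$ is the next state of the monitor.

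**The monitor.** The *record* of a step consists of the partial map from survivors to their continuations, the set of steered states, and the waiver bit. A *thread* is a sequence of states, starting at any step, that is linked by these maps. An infinite thread is *good* if

- its mode is $\mathsf{all}$ or $\mathsf{some}$, and it satisfies the parity condition of its DPA; or
- its mode is ${=}1$, and it satisfies that condition or the play has infinitely many waivers; or
- its mode is ${>}0$, it satisfies that condition, and it is steered finitely often.

A Büchi automaton with $O(k^2)$ states can guess a thread that is not good, together with the reason. By (F3), there is a DPA over records, with $2^{\mathrm{poly}(k)}$ states and priorities $0,\dots,d$ for some $d=\mathrm{poly}(k)$, that accepts exactly when all infinite threads are good. This is the *monitor*. The priority of a step is that of the monitor state it enters.

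We use three games built on this arena.

**The waiver game.** A *toss vertex* is a position over a chance state together with a move of Builder. A play is *fair* if it has infinitely many waivers, or if at each toss vertex that occurs infinitely often every successor is picked infinitely often. Builder wins a play if it is unfair or the monitor accepts it. This is a Rabin objective: it is the disjunction of a parity condition with one pair for each toss vertex and successor.

**The round games.** Let $Y=(Y_0,\dots,Y_d)$ be a tuple of sets of positions. In the game $\Gamma(Y)$, the successor of a chance state is drawn according to $P$, and Pathfinder then decides whether to waive. The first waiver ends the play. Builder then wins if the new position is in $Y_c$, where $c$ is the highest priority of the steps played. He wins an infinite play if it satisfies the monitor's parity condition.

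Once the highest priority so far is stored, $\Gamma(Y)$ is a finite turn-based stochastic parity game. Let $F(Y)$ be the set of positions from which Builder wins it almost surely. The map $F$ is monotone.

**The jump game.** At a position $u$, Builder picks $Y$ with $u\in F(Y)$. Pathfinder then picks a priority $c$ and the next position in $Y_c$. A player who cannot move loses. Builder wins an infinite play if the chosen priorities satisfy the parity condition.

**Theorem 2.** *The following are equivalent:*

1. *some strategy tree of $\mathcal G$ satisfies $\Phi$;*
2. *Builder wins the jump game from $u_0$;*
3. *Builder wins the waiver game from $u_0$ with a positional strategy.*

### 3.3 Correctness of the games

Theorem 2 follows from the next three lemmas.

**Lemma 2.** *If a strategy tree $\mathcal T$ satisfies $\Phi$, then Builder wins the jump game from $u_0$.*

*Proof.* There are finitely many round games. So (F2) gives a number $\gamma\in(0,1]$ with the following property: whenever $u\notin F(Y)$, Pathfinder has a deterministic strategy that wins $\Gamma(Y)$ from $u$ with probability at least $\gamma$ against every strategy of Builder.

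Label each node of $\mathcal T$ with the formulas of $B$ that are true there. By Lemma 1, each claim $\kappa$ made by the label of a node $\nu$ has a plan $V(\nu,\kappa)$. We say that this plan is *born* at $\nu$. If $\kappa$ has mode ${>}0$ and $\nu$ has depth $n$, choose the plan with risk

$$\varepsilon_n=p\,\gamma\,2^{-n-2}/|B|.$$

A play remains in the plan at a steered node with probability at most $1-p$, because that node has another child. Therefore, starting from $\nu$ or from the child in the plan of a steered node, any scheduler reaches a failure with total probability at most

$$\sum_{j\ge0}(1-p)^j\varepsilon_n=\gamma\,2^{-n-2}/|B|.\tag{3}$$

*Simulating the tree.* A *configuration* consists of a node $\nu$, a position $(lst(\nu),H,z)$, and a plan for each $q\in H$. This plan is some $V(\nu',\kappa)$ containing $\nu$, such that the DPA of $\kappa$, started at $\nu'$, arrives at $\nu$ in state $q$. The initial configuration consists of the root and $u_0$.

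A configuration prescribes a move for Builder. He plays the true label of $\nu$, enables its children in $\mathcal T$, and attaches $V(\nu,\kappa)$ to the initial state of each claim $\kappa$ made. At a decision node, the route of an active state is the set of children in its plan. At a chance node, he steers the state exactly as its plan does.

Pathfinder's reply leads to a child of $\nu$. The simulation *crashes* if this child is outside the plan of some survivor. This can only happen at a failure of a plan of mode ${>}0$, in a step that is not waived. If there is no crash, each state of $H'$ inherits the earliest-born plan among the survivors that continue as that state. This defines the next configuration.

Consider an infinite simulation without a crash. Along a thread, the claim is constant and the birth depth of the plan never increases. Hence:

> (∗) Every infinite thread eventually keeps a single plan, and the simulated branch is a branch of that plan.

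In particular, every infinite thread of mode $\mathsf{all}$, $\mathsf{some}$ or ${>}0$ is good.

*One round.* Call a configuration *fresh* if it is initial or is entered by a waived step. Let $C$ be a fresh configuration with node $\nu$ and position $u$. Consider the crash-free simulations from $C$ that end with their first waiver. Let $Y_c(C)$ be the set of final positions of those whose highest priority is $c$. We show that $u\in F(Y(C))$.

Let Builder play $\Gamma(Y(C))$ by simulating from $C$, and arbitrarily after a crash. Fix a deterministic strategy of Pathfinder. It determines a child at each decision node that is reached before a waiver or a crash. Extend these choices to a scheduler $r$ on $\mathcal T$. Up to the first waiver or crash, the play is distributed according to $\Pr_{\nu,r}$.

Every plan of mode ${>}0$ held in $C$ has just been steered, since its state survived a waiver. So (3) applies to these plans from $\nu$. It also applies to every later plan from its birth. On each branch, at most $|B|$ plans are born at each depth. Hence a crash has probability at most $\sum_n\gamma2^{-n-2}=\gamma/2$.

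Suppose there is no crash. If the play ends with a waiver, Builder wins by the definition of $Y(C)$. If it is infinite, then by (∗) he can only lose if the branch stays in some plan of mode ${=}1$ and violates its objective. This is a countable union of null events. So Pathfinder wins with probability at most $\gamma/2$. By the choice of $\gamma$, we get $u\in F(Y(C))$.

*All rounds.* In the jump game, Builder maintains a fresh configuration $C$ with the current position, and picks $Y(C)$. When Pathfinder picks $c$ and $u'\in Y_c(C)$, Builder takes a simulation witnessing this membership and moves to its last configuration, which is fresh. So he can always move.

In an infinite play, these simulations concatenate to a crash-free simulation with infinitely many waivers. Its threads of mode ${=}1$ are good by definition, and the others are good by (∗). The monitor therefore accepts. The priorities picked by Pathfinder are the maxima over the successive pieces, so they satisfy the parity condition too. ∎

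**Lemma 3.** *If Builder wins the jump game from $u_0$, then he wins the waiver game from $u_0$ with a positional strategy.*

*Proof.* By (F1), any winning strategy suffices. Split a play into rounds, each ending with a waiver. At the start of a round, Builder obtains a tuple $Y$ from his strategy in the jump game. He then follows a positional strategy that wins $\Gamma(Y)$ almost surely.

Every finite play consistent with this strategy has positive probability against a suitable Pathfinder. So a round that ends with highest priority $c$ ends in $Y_c$, and Builder treats this as Pathfinder's move in the jump game. If there are infinitely many rounds, the monitor accepts.

Otherwise the last round is infinite, and its stored priority is eventually constant. Suppose that the play is fair. The edges of $\Gamma(Y)$ that it uses infinitely often form a strongly connected graph, which contains every outcome of each of its toss vertices. In $\Gamma(Y)$, Pathfinder can reach this graph with positive probability. By then choosing at random among his edges in it, he stays there and almost surely uses all its edges infinitely often. Builder wins almost surely, so the highest priority in this graph is even. Hence the monitor accepts. ∎

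**Lemma 4.** *If Builder wins the waiver game from $u_0$ with a positional strategy, then some strategy tree satisfies $\Phi$.*

*Proof.* We build the tree from the root, attaching a position to each node. The root gets $u_0$. Builder's move at the position of $\nu$ supplies a label $\beta(\nu)$ and the children of $\nu$. To obtain the positions of the children, we must say which steps are waived.

Let $u$ be a position over a chance state with successors $t_0,\dots,t_{\ell-1}$. On each branch, group the visits to $u$ into consecutive batches. For $j\ge1$, batch $j$ has $j$ visits and has *target* $t_{j\bmod\ell}$. A step is waived exactly when it completes a batch in which the target was never picked. This rule has two properties.

*(a) Every branch is a fair play.* Suppose that a branch has finitely many waivers and visits $u$ infinitely often. Then almost all batches of $u$ hit their targets, so every successor is picked at $u$ infinitely often.

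*(b) From every node and under every scheduler, almost surely there are finitely many further waivers, and with positive probability there are none.* Generate the randomness in advance, by one sequence of independent draws for each position $u$ over a chance state. The $i$-th future visit to $u$ uses the $i$-th draw of its sequence. The batches cut these finitely many sequences into disjoint nonempty segments, in a way that does not depend on the scheduler.

The segment of a whole batch $j$ misses its target with probability at most $(1-p)^j$. The remainder of a batch already begun misses it with probability at most $1-p$. These events are independent, and their probabilities are below $1$ and have a finite sum. So almost surely finitely many of them occur, and with positive probability none does. Each waiver requires its own such event, which proves (b).

By (a), all infinite threads on all branches are good. We now check that each claim $\kappa$ made by $\beta(\nu)$ is true at $\nu$, when its path formula is read on the labels $Lab\cup\beta$. Follow the thread that starts in the initial state of $\kappa$ at $\nu$, and let $V$ be the set of nodes it reaches. Its routes define a policy on $V$, which we extend arbitrarily. On each branch of $V$, the thread is the run of the DPA of $\kappa$. Fix a scheduler that follows the policy.

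- In mode $\mathsf{all}$, every play stays in $V$ and is accepted.
- In mode $\mathsf{some}$, the play that follows the steering stays in $V$ and is accepted.
- In mode ${=}1$, every play stays in $V$. By (b), almost every play has finitely many waivers and is therefore accepted.
- In mode ${>}0$, no branch of $V$ steers the thread infinitely often. So some reachable node of $V$ has no reachable node at or below it where the thread is steered. By (b), with positive probability no waiver occurs from that node on. Such plays stay in $V$ and are accepted.

It follows by induction on $\theta\in B$ that $\theta\in\beta(\nu)$ exactly when $\theta$ holds at $\nu$. For negative claims, this uses the exclusion in Lemma 1. The label of the root satisfies $\Phi$, so the tree does. ∎

### 3.4 Upper bounds for module checking and satisfiability

*Proof of Theorem 1.* The arena has $n\le|S|\cdot2^{\mathrm{poly}(k)}$ positions, and Builder has $2^{O(bk)}$ moves at each. By (F2), one evaluation of $F$ takes time $(2^b|\mathcal G|)^{\mathrm{poly}(k)}$.

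As $F$ is monotone, $F(Y)$ is the set of positions from which Builder can force the next move of the jump game to end in $Y_c$, where $c$ is the priority of that move. By the fixpoint characterization of parity games [18], his winning region is

$$\sigma_dY_d.\ \cdots\ \sigma_1Y_1.\ \sigma_0Y_0.\ F(Y_0,\dots,Y_d),$$

where $\sigma_c$ is the greatest fixpoint for even $c$ and the least fixpoint for odd $c$. Plain iteration evaluates $F$ at most $(n+1)^{d+1}$ times. With Theorem 2, this gives the time bound.

The waiver game does not mention the probabilities, which proves the last statement. ∎

**Corollary 1.** *Module checking is 3EXPTIME-complete for qPATL\* and EXPTIME-complete for qPATL. For a fixed formula it is in coNP, and it is in PTIME on structures of bounded branching degree.*

*Proof.* The deterministic upper bounds follow from Theorem 1. The lower bounds already hold for ATL\* [6, Theorem 5] and for CTL [24].

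For a fixed formula, there are $O(|S|)$ positions, and each move has polynomial size. A positional strategy in the waiver game can therefore be guessed. It is winning if it allows no fair play that the monitor rejects. This is an emptiness test for a Streett automaton, which takes polynomial time [19]. ∎

*Turn-based satisfiability* is the problem of deciding, given $Ag$ and a state formula, whether some turn-based SCGS satisfies the formula. The model may be infinite, and its probabilities are arbitrary.

**Theorem 3.** *Turn-based satisfiability is in 3EXPTIME for qPATL\* and in EXPTIME for qPATL.*

*Proof.* We let a new agent $env$ generate the model, using binary choices and fair coins. Let the *owners* be the agents of $Ag$ and chance. The open structure $\mathcal U$ has the following states.

- Its initial state $pick$ is the root of a binary tree of environment states. The leaves of this tree are the pairs $(L,o)$, where $L\subseteq AP$ and $o$ is an owner.
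- The state $(L,o)$ carries $L$ and a new proposition $real$. Its only successor is $e_o$.
- The environment state $e_o$ has the successors $pick$ and $fork_o$.
- The state $fork_o$ is controlled by $o$, or is a fair coin if $o$ is chance. It has two successors, each of which leads only to $e_o$.

With a few auxiliary propositions, a formula $\chi$ of constant size states three conditions. The environment enables exactly one child at each of its nodes. No play remains forever in the loop through $fork_o$ of an agent $o$. Finally, $\langle\!\langle\emptyset\rangle\!\rangle^{=1}\mathsf{GF}\,real$ holds.

In a strategy tree that satisfies $\chi$, link each $real$ node to the next $real$ nodes below it. If its owner is an agent, there are finitely many of them by König's lemma, and that agent alone chooses among them. If its owner is chance, they carry a probability distribution. We obtain a turn-based game tree, the *contraction*, in which nodes with one child count as decision nodes.

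Define a translation that fixes propositions, commutes with Boolean operators, and satisfies

$$\begin{aligned}
(\mathsf X\psi)'&=\mathsf X(\neg real\ \mathsf U\ (real\wedge\psi')),\\
(\psi_1\,\mathsf U\,\psi_2)'&=(real\to\psi_1')\ \mathsf U\ (real\wedge\psi_2'),\\
(\langle\!\langle A\rangle\!\rangle\psi)'&=\langle\!\langle A\rangle\!\rangle(\mathsf{GF}\,real\to\psi'),\\
(\langle\!\langle A\rangle\!\rangle^m\psi)'&=\langle\!\langle A\rangle\!\rangle^m(\mathsf{GF}\,real\wedge\psi')\quad\text{for }m\ne\mathsf{all}.
\end{aligned}$$

Strategies and schedulers of the strategy tree induce those of the contraction, and all of the latter arise in this way. The plays with infinitely many $real$ nodes correspond to the plays of the contraction, with the same probabilities. So $\Phi'$ holds at a $real$ node exactly when $\Phi$ holds there in the contraction. Put

$$\Phi^\circ=\chi\wedge\mathsf A(\neg real\ \mathsf U\ (real\wedge\Phi')).$$

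If a strategy tree of $\mathcal U$ satisfies $\Phi^\circ$, its contraction is a model of $\Phi$.

Conversely, let $\mathcal T$ be the unwinding of a turn-based model of $\Phi$. Write each transition probability as a sum of powers of $1/2$, and split the corresponding child into one copy for each summand. The resulting tree $\mathcal T'$ is a contraction. Indeed, a finite choice is a finite binary tree of choices. Also, powers of $1/2$ that sum to $1$ are the leaf probabilities of a tree of fair coins that terminates almost surely [23].

It remains to check that splitting preserves truth. Lift a winning policy from $\mathcal T$ to $\mathcal T'$, and take a scheduler that follows it. Choose in advance, independently and with the appropriate weights, which copy of each child will be used. For each such choice, the scheduler becomes a scheduler of $\mathcal T$ that follows the original policy. Projected to $\mathcal T$, its measure is the mixture of their measures, and its set of plays is the union of theirs. So the lifted policy wins in the same mode. This applies to both sides. By Lemma 1 and induction on formulas, $\mathcal T'$ satisfies $\Phi$.

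Thus $\Phi$ is satisfiable exactly when a strategy tree of $\mathcal U$ satisfies $\Phi^\circ$. The structure $\mathcal U$ has exponential size and branching degree $2$, and $\Phi^\circ$ has linear size. If $\Phi$ is in qPATL, each path formula of $\Phi^\circ$ is one of finitely many templates applied to state formulas, so $k=O(|\Phi|)$. Theorem 1 gives both bounds. ∎

## 4 Lower bounds

In this section, we show that Theorem 3 and the coNP bound of Corollary 1 are tight. For qPATL, satisfiability is EXPTIME-hard because the logic contains CTL [32].

### 4.1 3EXPTIME-hardness of turn-based satisfiability

**Theorem 4.** *Turn-based satisfiability is 3EXPTIME-hard for ATL\* with two agents, whether or not chance states are allowed.*

We adapt the encoding of [6, Section 4]. That encoding assumes that siblings have distinct labels, which no formula can enforce. We avoid the assumption by letting the verifying agent move only once, after the play has left the encoded computation.

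*Proof.* By [11], we may reduce from acceptance by an alternating Turing machine that uses $2^{2^n}$ cells, where $n$ is polynomial in the length of the input. Each configuration has a left and a right successor. The *content* $\lambda$ of a cell is the triple of its symbol and the symbols of its neighbours. Its symbol in the successor in direction $d$ is then a function $next_d(\lambda)$.

The agents are $1$ and $2$. A node has at most one of the kinds $main$, $check$ and $echo$. A path of main nodes lists configurations. A configuration has one *block* for each cell, and a block consists of $2^n$ main nodes. Each main node carries

- an index, written with propositions $i_1,\dots,i_n$;
- the digit $a$ of the cell's address at that index, least significant first, and a carry bit $c$;
- the content of its block, and the direction and control state of its configuration.

The propositions $blk$ and $cfg$ mark the first nodes of blocks and of configurations. The following conditions are expressible by a formula of polynomial size.

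1. The root is main, the parent of a main node is main, and every play leaves the main nodes.
2. On main paths, the index counts from $0$ modulo $2^n$, and $blk$ marks the main nodes of index $0$. The carry is $1$ at index $0$, and elsewhere equals $a\wedge c$ of the parent. The first block has address $0$. The mark $cfg$ holds exactly at the root and at the $blk$ nodes whose parent satisfies $a\wedge c$.
3. Contents are constant in a block. Directions and control states are constant in a configuration. Adjacent contents agree on their shared cells, the ends of the tape carry end markers, and the control state agrees with the cell under the head. The first configuration is the initial one.
4. Every main node has a main child, unless it ends an accepting configuration. The last node of a nonaccepting universal configuration has main children of both directions.
5. Every main node has an echo child with the same index and digit, and satisfies $\neg\langle\!\langle1\rangle\!\rangle\mathsf X\,echo$. The last node of a block has a check child with the same content and direction. All children of check nodes are echoes. Nodes below an echo have no kind.

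By condition 5, no main node is controlled by agent $1$, and a play meets at most one echo. For $x\in\{blk,cfg\}$, define

$$\begin{aligned}
this_x(\xi)&=\mathsf X(\neg x\ \mathsf U\ \xi), &
following_x(\xi)&=\mathsf X(\neg x\ \mathsf U\ (x\wedge this_x(\xi))),\\
digit&=\mathsf F(echo\wedge a), &
same&=main\wedge\mathsf F\,echo\wedge\textstyle\bigwedge_j(i_j\leftrightarrow\mathsf F(echo\wedge i_j)).
\end{aligned}$$

The first two formulas locate $\xi$ in the present or the following block or configuration. Let $wrong_\lambda$ hold at the check nodes whose content has a middle symbol other than $next_d(\lambda)$, where $d$ is the direction shown there. We add three formulas:

$$\mathsf{AG}\bigl(same\wedge this_{blk}(echo)\to(a\leftrightarrow digit)\bigr),\tag{4}$$

$$\mathsf{AG}\bigl(same\wedge following_{blk}(echo)\to((a\oplus c)\leftrightarrow digit)\bigr),\tag{5}$$

$$\mathsf{AG}\Bigl(blk\to\langle\!\langle1\rangle\!\rangle\Bigl[\bigvee_\lambda\bigl(\lambda\wedge following_{cfg}(wrong_\lambda)\bigr)\to(\neg\mathsf X\,blk)\ \mathsf U\ \bigl(same\wedge(a\oplus digit)\bigr)\Bigr]\Bigr).\tag{6}$$

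Formula (6) says that if the play reaches a block of the next configuration with an unexpected symbol, then agent $1$ can exhibit a digit at which the two addresses differ.

Suppose that the machine accepts. Write a finite accepting computation tree on the main nodes, and let agent $2$ control them. Let agent $1$ control the check nodes. Give each check node $2^n$ echo children, which show the digits of the address of its block. Conditions 1–5 and formulas (4) and (5) hold. For (6), a block with an unexpected symbol has a different address, so agent $1$ can pick a differing digit. This model has no chance states.

Conversely, take the unwinding of any turn-based model. By (5) and the echo children of main nodes, addresses increase by one modulo $2^{2^n}$ along every main path. By (4), every echo below the check child of a block shows a true digit of that block's address.

Consider two blocks with the same address in consecutive configurations of a main path. Agent $1$ controls no main node. So each of its strategies from the first block allows a play that reaches the check child of the second block and then an echo. This echo agrees with both addresses, so the conclusion of the implication in (6) is false on that play. The second block therefore has the expected symbol.

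Thus all main paths follow the transitions of the machine. By conditions 1 and 4, they contain an accepting computation tree. ∎

### 4.2 coNP-hardness for a fixed formula

**Theorem 5.** *There is an ATL formula whose module-checking problem is coNP-hard on open structures with three agents and no chance states, when the set of actions is part of the input.*

*Proof.* It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be coloured red and blue with no monochromatic edge [25]. Given a hypergraph, use the agents $1$, $2$ and $env$. At the initial state, agent $1$ names an edge and agent $2$ names a number $j\in\{1,2,3\}$. The next state is the $j$-th vertex of that edge. Each vertex is an environment state whose successors are two sinks, labelled $red$ and $blue$. Let

$$\varphi=\langle\!\langle1\rangle\!\rangle\mathsf X\,\mathsf{EX}\,red\ \vee\ \langle\!\langle1\rangle\!\rangle\mathsf X\,\mathsf{EX}\,blue.$$

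Nodes of the unwinding are sequences of states, so each vertex occurs only once below the root. A strategy tree thus allows a nonempty set of colours at each vertex. It satisfies $\varphi$ exactly when the three vertices of some edge allow a common colour.

A proper colouring gives a strategy tree that violates $\varphi$. Conversely, from such a tree we get a proper colouring by choosing any allowed colour at each vertex. So $\mathcal G\models^r\varphi$ exactly when there is no proper colouring. ∎

Corollary 1 of [6] states a polynomial bound for every fixed formula. The tree automaton used there has polynomially many states, but its number of transitions can be exponential in the branching degree. The bound is valid when the sets of agents and actions are fixed, since the degree is then bounded.

## 5 Conclusion

Adding chance states and qualitative probabilistic quantifiers takes module checking outside the regular tree languages. We have shown that the problem remains decidable, and that it is still EXPTIME-complete for qPATL and 3EXPTIME-complete for qPATL\*. The same bounds hold for satisfiability over turn-based stochastic games.

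Two extensions remain open. The first concerns randomized strategies in concurrent games. Different claims then put different distributions on the children of one node, whereas our proof uses a single distribution for all of them. The second concerns limit-sure winning, which differs from almost-sure winning on infinite strategy trees.

## References

1. R. Alur, T. A. Henzinger, O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.
2. R. Berthon, N. Fijalkow, E. Filiot, S. Guha, B. Maubert, A. Murano, L. Pinault, S. Pinchinat, S. Rubin, O. Serre. Alternating tree automata with qualitative semantics. arXiv:2002.03664.
3. R. Berthon, M. Randour, J.-F. Raskin. Threshold constraints with guarantees for parity objectives in Markov decision processes. ICALP 2017.
4. M. Bojańczyk. Thin MSO with a probabilistic path quantifier. ICALP 2016.
5. M. Bojańczyk, H. Gimbert, E. Kelmendi. Emptiness of zero automata is decidable. ICALP 2017.
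6. L. Bozzelli, A. Murano. On the complexity of ATL and ATL\* module checking. GandALF 2017. arXiv:1709.02107.
7. L. Bozzelli, A. Murano, A. Peron. Module checking of pushdown multi-agent systems. arXiv:2003.04728.
8. T. Brázdil, V. Brožek, V. Forejt, A. Kučera. Stochastic games with branching-time winning objectives. LICS 2006.
9. T. Brázdil, V. Forejt, J. Křetínský, A. Kučera. The satisfiability problem for probabilistic CTL. LICS 2008.
10. T. Brázdil, V. Forejt, A. Kučera. Controller synthesis and verification for Markov decision processes with qualitative branching time objectives. ICALP 2008.
11. A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
12. K. Chatterjee, L. de Alfaro, M. Faella, A. Legay. Qualitative logics and equivalences for probabilistic systems. arXiv:0903.2445.
13. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Simple stochastic parity games. CSL 2003.
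14. K. Chatterjee, M. Jurdziński, T. A. Henzinger. Quantitative stochastic parity games. SODA 2004.
15. T. Chen, V. Forejt, M. Kwiatkowska, D. Parker, A. Simaitis. Automatic verification of competitive stochastic systems. *Formal Methods in System Design* 43(1), 2013.
16. T. Chen, J. Lu. Probabilistic alternating-time temporal logic and model checking algorithm. FSKD 2007.
17. M. Chodil, A. Kučera. The satisfiability and validity problems for probabilistic computational tree logic are highly undecidable. ICALP 2025.
18. E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS 1991.
19. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Science of Computer Programming* 8(3), 1987.
20. P. Fournier, H. Gimbert. Alternating nonzero automata. CONCUR 2018.
21. W. Jamroga, A. Murano. Module checking of strategic ability. AAMAS 2015.
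22. S. Kiefer, R. Mayr, M. Shirmohammadi, D. Wojtczak. On strong determinacy of countable stochastic games. LICS 2017.
23. D. E. Knuth, A. C. Yao. The complexity of nonuniform random number generation. In *Algorithms and Complexity*, Academic Press, 1976.
24. O. Kupferman, M. Y. Vardi, P. Wolper. Module checking. *Information and Computation* 164(2), 2001.
25. L. Lovász. Coverings and colorings of hypergraphs. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973.
26. D. A. Martin. The determinacy of Blackwell games. *J. Symbolic Logic* 63(4), 1998.
27. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.
28. S. Schewe. ATL\* satisfiability is 2EXPTIME-complete. ICALP 2008.
29. F. Song, Y. Zhang, T. Chen, Y. Tang, Z. Xu. Probabilistic alternating-time μ-calculus. AAAI 2019. See also arXiv:2412.06509.
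30. M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Information and Computation* 115(1), 1994.
31. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
32. E. A. Emerson. Temporal and modal logic. In *Handbook of Theoretical Computer Science*, vol. B, 1990.
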